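\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{Pro}{Proposition}
\newtheorem{Th}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\def\E{\mathrm{E}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\eps{\varepsilon}
\def\calA{\mathcal A}
\def\calE{\mathcal E}
\def\calF{\mathcal F}
\def\calG{\mathcal G}
\def\calK{\mathcal K}
\def\calM{\mathcal M}
\def\calV{\mathcal V}
\def\calX{\mathcal X}
\def\id{\mathrm{id}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\begin{document}

\title{Beyond Known Shifts: A Sharp Threshold for Borrowing External Controls under an Unknown Smooth Concept Shift}
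\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
External controls improve the precision of a randomized trial when the shift between the two populations is known. Estimating a flexible shift from the analysis data ordinarily cancels the gain. We show that a nonparametric shift can nevertheless be learned at no first-order cost, and we determine when. Our only restriction on the concept shift is that the quantile--quantile map between trial and external control outcomes is a diffeomorphism of H\"older smoothness $s$. We construct an estimator that, uniformly over this model, is asymptotically normal and at least as efficient as trial-only inference. If the outcome density is rough with exponent $\alpha\in(0,1)$ and $s>\max\{1+\alpha,\,3\alpha-1/2\}$, the map is learned faster than root-$N$, and the external controls are worth as much as exchangeable ones. If $s$ is below this threshold, no estimator retains any fraction of that gain in the minimax sense. For densities that combine smooth pieces, rough pieces and jumps, we derive the exact efficiency bound and show that the same estimator attains it.
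\end{abstract}

\section{Introduction}

Randomized controlled trials (RCTs) are often supplemented with external controls (ECs) from registries or earlier studies. When the two control populations are exchangeable given covariates, the resulting efficiency gain is well understood \citep{Li2023}. When the ECs may be arbitrarily biased, uniformly valid inference essentially cannot benefit from them \citep{Kopp2020,Chen2021}. Applications lie between these extremes, so one needs to know how much information about the shift is enough.

\citet{Shan2026} study this question by modeling the covariate and concept shifts through density ratios. Their augmented estimator gains efficiency when the shift is known, partly known, or estimated from validation data. Two difficulties remain. First, the information comes from outside the study: in their simulations, the gain is zero once all seven shift parameters are fitted to the analysis data. Second, their shrinkage estimator improves on trial-only inference only pointwise. As they show, an unmodeled bias of order $N^{-1/2}$ goes undetected and reduces coverage.

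We ask whether ECs can give a uniformly valid gain when the concept shift is unknown and infinite-dimensional and no validation data exist. We describe the shift by the increasing map that carries trial control outcomes to external outcomes, as would be natural for a change of measuring instrument, and we assume that this map is smooth. The bias of the ECs need not be small, and no mean or other summary is assumed to be shared.

The idea is that a smooth map can move an irregular feature of a density, such as a jump, but cannot create or erase it. Such features mark matching quantiles of the two populations, and they can be aligned far more accurately than sample quantiles can. The task is to do this without knowing whether any such features exist, where they are, or at which scale they appear. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We give a procedure that certifies, from the data, regions where it has learned the map faster than root-$N$ (Theorem~\ref{th:cal}). The resulting treatment effect estimator is uniformly valid and asymptotically never worse than the trial-only benchmark, with no smoothness or roughness condition on the outcome density (Theorem~\ref{th:valid}).
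\item We find the efficiency bound for densities made of smooth pieces, rough pieces and jumps, and we attain it (Theorem~\ref{th:bound}). A single jump can recover most of the known-shift gain.
\item We prove a zero--one law for $\alpha$-rough densities (Theorem~\ref{th:sharp}). All of the known-shift gain is attainable if the smoothness of the map exceeds $\max\{1+\alpha,3\alpha-1/2\}$, and none of it is attainable below that value.
\end{itemize}
All proofs are in the appendices.

\section{Preliminary}

We use the notation of \citet{Shan2026}. The data are $N$ i.i.d.\ copies of $(R,T,X,Y)$, where $R=1$ indicates the RCT, $R=0$ indicates an EC, and $T$ is the treatment, with $T=0$ for every EC. The probabilities $\kappa=\pr(R=1)$ and $\pi=\pr(T=1\mid R=1)$ are fixed in $(0,1)$. The covariate $X$ takes values in a fixed finite set $\calX$ of strata, and $Y=TY_1+(1-T)Y_0\in[0,1]$. The estimand is $\tau=\E(Y_1-Y_0\mid R=1)$.

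Write $p(x)$ and $q(x)$ for the stratum probabilities in the RCT and EC populations, and $p_x$ and $q_x$ for the corresponding conditional densities of $Y_0$. Fix a constant $L$.

\begin{assumption}\label{as:rct}
(i) $T$ is independent of $(X,Y_0,Y_1)$ given $R=1$; (ii) for every $x$, we have $p(x),q(x)\ge1/L$ and $1/L\le q_x\le L$ on $[0,1]$.
\end{assumption}

With $\mu_t(x)=\E(Y_t\mid X=x,R=1)$, the trial-only efficient influence function is
\[
\wt\psi=\frac{RT}{\kappa\pi}\{Y-\mu_1(X)\}-\frac{R(1-T)}{\kappa(1-\pi)}\{Y-\mu_0(X)\}+\frac R\kappa\{\mu_1(X)-\mu_0(X)-\tau\},
\]
and the trial-only efficiency bound is $\wt B=\E(\wt\psi^2)$.

\section{Exploitation of a Smooth Shift between RCT and EC}

For any two positive densities $p_x$ and $q_x$ on $[0,1]$, there is a unique increasing bijection $G_x$ of $[0,1]$ such that $Y_0\sim p_x$ implies $G_x(Y_0)\sim q_x$. This is the quantile--quantile map. Its existence is no restriction, and exchangeability means $G_x=\id$.

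For $1<s\le3$, let $\|G\|_{C^s}$ be the largest supremum norm of the derivatives of orders $0,\dots,\lceil s\rceil-1$, plus the H\"older constant of order $s-\lceil s\rceil+1$ of the last one. Let $\calG$ be the set of increasing bijections of $[0,1]$ with $G'\ge1/L$ and $\|G\|_{C^s}\le L$.

\begin{assumption}\label{as:smooth}
$G_x\in\calG$ for every $x\in\calX$.
\end{assumption}

Let $\calM$ be the set of laws satisfying Assumptions~\ref{as:rct} and~\ref{as:smooth}. The maps $G_x$, the densities $q_x$, the covariate shift and the law of $Y_1$ are all unknown. Smoother maps are covered by taking $s=3$, which exceeds every threshold below.

Let $Y^\circ=Y$ in the RCT and $Y^\circ=G_X^{-1}(Y)$ among the ECs, and let $\rho(x)=\pr(R=1\mid X=x,T=0)$. Write $\E_x$ and $\var_x$ for moments under $Y_0\sim p_x$. For measurable functions $f_x:[0,1]\to[0,1]$, define
\[
\psi_f=\wt\psi+\frac{(1-T)\{R-\rho(X)\}}{\kappa(1-\pi)}\{f_X(Y^\circ)-\E_Xf_X(Y_0)\}.
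\]
The following identity is the analog of Proposition~1 of \citet{Shan2026}.

\begin{Pro}\label{pro:var}
For every law in $\calM$, $\E(\psi_f)=0$ and $\E(\psi_f^2)=\wt B-\calV(f)$, where
\[
\calV(f)=\frac1{\kappa(1-\pi)}\sum_xp(x)\{1-\rho(x)\}\big[\var_x(Y_0)-\var_x\{Y_0-f_x(Y_0)\}\big].
\]
\end{Pro}

The best choice, $f_x=\id$, gives $B^*=\wt B-\calV(\id)$. This is the efficiency bound when the maps are known, that is, the bound for exchangeable controls \citep{Li2023}. Since $p_x=q_x(G_x)G_x'\in[L^{-2},L^2]$, both $B^*$ and $\wt B-B^*$ are bounded away from zero on $\calM$.

If $f_x$ is a step function, then $\psi_f$ involves $G_x$ only at the steps. It is therefore enough to find \emph{landmarks}: pairs $(y,z)$ with $z=G_x(y)+o(N^{-1/2})$. Jumps of $q_x$ will supply landmarks, and so will the following kind of irregularity.

\begin{Def}
Let $0<\alpha<1$. A function $q$ is \emph{$\alpha$-rough} on an interval, with constant $L_0$, if every subinterval $I$ satisfies
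\[
\frac{|I|^\alpha}{L_0\log(e/|I|)}\le\osc_Iq\le L_0|I|^\alpha\log(e/|I|),\qquad\text{where }\osc_Iq=\sup_Iq-\inf_Iq .
\]
We write $s^*(\alpha)=\max\{1+\alpha,\ 3\alpha-1/2\}$.
\end{Def}

Examples include the Weierstrass-type series in Appendix~\ref{app:sharp}. They also include almost every path of fractional Brownian motion with index $\alpha$, by its modulus of continuity and the small-ball bound of \citet{Monrad1995}.

\begin{Rem}\label{rem:ratio}
The same smoothness placed on the density ratio gives no gain. Tilting $p_x$ by $e^{ty}$ while keeping $q_x$ fixed changes $\log(q_x/p_x)$ by a linear function. The least favorable submodel of the trial-only problem thus stays in any open $C^s$ ball of log ratios, and the efficiency bound remains $\wt B$ for every outcome density.
\end{Rem}

\section{Proposed Landmark Estimator with Uniform Validity and Efficiency Dominance}

We first describe the calibration within one stratum and drop the index $x$. It uses five independent samples of size $m$, two from $p$ and three from $q$. Fix a tuning parameter $\eta\in(0,1/100]$ and put
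\[
r=m^\eta,\qquad \eps=m^{-1/2},\qquad \delta=\eps/r^4,\qquad \ell=1/\lceil r^{10}\rceil .
\]
A \emph{window} is an interval $J=[z_J-2\ell,z_J+2\ell]\subset[0,1]$ with $z_J\in\ell\mathbb Z$. Its \emph{core} is $[z_J-\ell,z_J+\ell]$. Within a window, the sampling error of the empirical quantile--quantile plot is nearly constant on the probability scale. This reduces the search over maps to a search over one scalar offset.

\paragraph{Step 1: candidates.}
Let $\wh F_p$ and $\wh F_q$ be the empirical distribution functions of the first sample from each source. Fix a finite subset $\calG_m\subset\calG$ whose inverses approximate the inverse of every member of $\calG$ within $1/m$ in supremum norm. An offset $c\in\delta\mathbb Z$ with $|c|\le3\eps\log m$ is a \emph{candidate} for $J$ if some $H\in\calG_m$ satisfies
\begin{equation}\label{eq:feas}
\sup_{z\in J}\big|\wh F_q(z)-\wh F_p\{H^{-1}(z)\}-c\big|\le3\delta .
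\end{equation}
Attach one such map $H$ to each candidate.

\paragraph{Step 2: tests.}
Let $K=\lceil1/\eta\rceil$. Take an orthonormal wavelet $w$ that is orthogonal to polynomials of degree at most $K$, such that $w$ and its scaling function are $C^K$ and supported in some interval $[0,A]$ \citep{Daubechies1992}. Put
\[
W(u)=\int_{-\infty}^uw,\qquad \calF=\{u\mapsto u^jW^{(k)}(u):1\le k<K,\ 0\le j\le2k\}.
\]
Then $W$ is supported in $[0,A]$, $w\in\calF$, and every member of $\calF$ integrates to zero. For a window $J$, a dyadic scale $h$ and a measure $Q$, let $Q[g]$ be the vector with entries $h^{-1/2}\int g(z/h-i)\,Q(dz)$, where $i$ ranges over the integers for which $[hi,h(i+A)]$ lies in the core.

Let $\wh Q_2$ and $\wh Q_3$ be the empirical laws of the two remaining EC samples. Let $\wh Q_H$ be the empirical law of the second trial sample after applying $H$. With $\nu=1/(m\sqrt h)$, compute
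\[
\wh\Theta=\big\langle\wh Q_H[W]-\wh Q_2[W],\ \wh Q_3[w]\big\rangle,\qquad
U=2\Big|\sum_{g\in\calF}\big\langle\wh Q_2[g],\wh Q_3[g]\big\rangle\Big|+r^{17}\nu .
\]
The statistic $\wh\Theta$ measures the misalignment of features of width $h$, and $U$ is an upper confidence bound for their energy. Reject the candidate if, for some dyadic $h\in[r^2\eps,\ \delta^{1/s}/r]$,
\begin{equation}\label{eq:test}
|\wh\Theta|>t_h:=r\big\{(\delta/h)U+(r^8\eps+h^{s-1})\sqrt U+r^8\nu\big\}.
\end{equation}

\paragraph{Step 3: certification.}
The window $J$ is \emph{certified} if its surviving offsets form a nonempty set of diameter at most $\eps/r$. In that case, let $\wh H_J$ be the map attached to the smallest one.

\begin{Th}\label{th:cal}
Under Assumptions~\ref{as:rct} and~\ref{as:smooth}, there is $C=C(s,L,\eta)$ such that, with probability at least $1-Cm^{-\eta}$, every certified window satisfies
\[
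\sup_{z\in J}|\wh H_J^{-1}(z)-G^{-1}(z)|\le Cm^{-1/2-\eta}.
\]
Moreover, there are constants $\eta_0(\alpha,s)>0$, defined for $s>s^*(\alpha)$, such that the following hold on the same event for all large $m$.
\begin{enumerate}[label=(\roman*)]
\item If $q$ is $\alpha$-rough on an interval, $s>s^*(\alpha)$ and $\eta<\eta_0(\alpha,s)$, then every window in that interval is certified. The required size of $m$ depends only on $(\alpha,s,L,L_0,\eta)$.
\item If $q$ jumps at $z^*\in(0,1)$ and is Lipschitz on each side near $z^*$, $s>3/2$ and $\eta<\eta_0(1/2,s)$, then a window with center nearest to $z^*$ is certified.
\end{enumerate}
\end{Th}

In case (i), an unknown nonparametric function is estimated from unpaired samples at a rate faster than the parametric one, in supremum norm. The accuracy of certified windows, on the other hand, does not depend on $q$ being irregular.

We now define the estimator of $\tau$. Set aside the first $\lfloor N/\log N\rfloor$ observations as a pilot, and run Steps 1--3 on them in each stratum with $m=\lfloor N/\log^2N\rfloor$. Each certified window gives a landmark $(y_J,z_J)$ with $y_J=\wh H_J^{-1}(z_J)$. If the pilot has too few observations, or the $y_J$ are not strictly increasing in $(0,1)$, use no landmarks.

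The $y_J$ cut the trial outcome range into cells, and the $z_J$ cut the external range into matching cells. On each trial cell, let $\wh f_x$ be the average of the first trial sample in that cell, or the midpoint if that average is unavailable. Let $\wh f_x^{E}$ take the same value on the matching external cell. From the non-pilot observations, compute
\[
\wh\tau=\sum_x\wh p(x)\Big[\bar Y_{1x}-\bar Y_{0x}+\{1-\wh\rho(x)\}(\bar f_{0x}-\bar f_{Ex})\Big].
\]
Here $\wh p$ and $\wh\rho$ are sample proportions, $\bar Y_{tx}$ is the mean in trial arm $t$ and stratum $x$, $\bar f_{0x}$ averages $\wh f_x(Y)$ over the trial controls in the stratum, and $\bar f_{Ex}$ averages $\wh f_x^E(Y)$ over its ECs. Empty averages are zero. Let $\wh\sigma^2$ be the non-pilot average of $\psi_{\wh f}^2$, with population quantities replaced by sample analogs and with $\wh f_X^E(Y)$ in place of $\wh f_X(Y^\circ)$ for the ECs.

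\begin{Th}\label{th:valid}
For every $\eta\in(0,1/100]$, with $\Phi$ the standard normal distribution function,
\begin{gather*}
\sup_{P\in\calM}\sup_{u\in\mathbb R}\big|\pr_P\{\sqrt N(\wh\tau-\tau)/\wh\sigma\le u\}-\Phi(u)\big|\to0,\\
\limsup_{N\to\infty}\sup_{P\in\calM}\big\{N\E_P(\wh\tau-\tau)^2-\wt B(P)\big\}\le0 .
\end{gather*}
\end{Th}

The suprema include maps at distance $N^{-1/2}$ from the identity. Within $\calM$, local bias therefore costs neither coverage nor dominance.

\begin{Rem}
Even if Assumption~\ref{as:smooth} fails, \eqref{eq:feas} forces the population quantile levels of $y_J$ and $z_J$ to agree within $O_p(\eps\log m)$, uniformly in $J$. Since $\wh f_x$ is monotone and bounded, $\wh\tau-\tau=O_p(N^{-1/2}\log^2N)$ under an arbitrary concept shift.
\end{Rem}

\section{Efficiency Bound and Sharp Threshold}

We next determine how much is gained. Consider a law with the following structure.

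\begin{assumption}\label{as:piece}
For each $x$ there is a set $\calK_x\subset[0,1]$, a finite and possibly empty disjoint union of closed intervals and points of $(0,1)$, such that: (i) on each of the intervals, $q_x$ is $\alpha$-rough for some $\alpha$ with $s>s^*(\alpha)$; (ii) $q_x$ jumps at each isolated point, and $s>3/2$ if there is such a point; (iii) $q_x$ is Lipschitz on each component of $[0,1]\setminus\calK_x$.
\end{assumption}

Call these components \emph{gaps}. Define $f_x^*(y)=y$ if $G_x(y)\in\calK_x$, and $f_x^*(y)=\E_x\{Y_0\mid G_x(Y_0)\in I\}$ if $G_x(y)$ lies in the gap $I$. Let $\calM_N(P,M)$ be the set of laws in $\calM$ within Hellinger distance $M/\sqrt N$ of $P$.

\begin{Th}\label{th:bound}
Suppose that $P$ satisfies Assumption~\ref{as:piece}, and satisfies Assumptions~\ref{as:rct} and~\ref{as:smooth} with some $L'<L$ in place of $L$. Put $B=\wt B-\calV(f^*)$. Then every estimator sequence $\check\tau$ satisfies
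\[
\lim_{M\to\infty}\liminf_{N\to\infty}\sup_{P'\in\calM_N(P,M)}N\E_{P'}\{\check\tau-\tau(P')\}^2\ge B .
\]
If $\eta$ is below the relevant constants $\eta_0$ of Theorem~\ref{th:cal}, then for every $M$,
\[
\limsup_{N\to\infty}\sup_{P'\in\calM_N(P,M)}N\E_{P'}\{\wh\tau-\tau(P')\}^2\le B .
\]
\end{Th}

Thus the ECs reduce exactly the part of the outcome variance that is explained by position relative to the irregular points. If every $q_x$ is Lipschitz, then $B=\wt B$ and nothing can be gained. For an intermediate example, take one stratum, $G=\id$, and $q$ equal to $3/2$ on $[0,1/2)$ and $1/2$ on $[1/2,1]$. The variance between the two halves is $3/64$ and the variance within them is $1/48$. An analyst who knows neither $G$ nor $q$ therefore recovers $9/13$ of the known-shift gain.

Our main result shows that $s^*(\alpha)$ is the exact boundary. Let $\calM_\alpha$ consist of the laws in $\calM$ for which every $q_x$ is $\alpha$-rough on $[0,1]$ with constant $L$. The minimax fraction of the known-shift gain that is lost by not knowing the shift is
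\[
\Lambda_N=\inf_{\check\tau}\sup_{P\in\calM_\alpha}\frac{N\E_P\{\check\tau-\tau(P)\}^2-B^*(P)}{\wt B(P)-B^*(P)} .
\]

\begin{Th}\label{th:sharp}
Let $0<\alpha<1$ and $1<s\le3$, and let $L$ be sufficiently large in terms of $\alpha$ and $|\calX|$. Then
\[
\lim_{N\to\infty}\Lambda_N=
\begin{cases}
0,& s>\max\{1+\alpha,\ 3\alpha-1/2\},\\
1,& s<\max\{1+\alpha,\ 3\alpha-1/2\}.
\end{cases}
\]
In both cases the limit is attained by $\wh\tau$ for all sufficiently small $\eta$.
\end{Th}

The two branches have different sources, which we describe informally. Changing the control mean by $N^{-1/2}$ displaces features of the density by about $N^{-1/2}$. A $C^s$ map can disguise the displacement of features of width $h$ if $N^{-1/2}h^{\alpha-s}\ll1$. Only widths below $N^{-1/\{2(s-\alpha)\}}$ are therefore useful. They must also exceed the displacement itself, which requires $s>1+\alpha$. Next, the cross-correlation at width $h$ has signal $N^{-1/2}h^{2\alpha-1}$. Because both densities are unknown, its noise is at least $N^{-1}h^{-1/2}$. The signal wins at a useful width only if $s>3\alpha-1/2$, and this is the binding condition when $\alpha>3/4$.

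\begin{Rem}
Theorem~\ref{th:cal} also bears on design. On $\calM_\alpha$ with $s>s^*(\alpha)$, taking $m\asymp N^{1-\eta}$ gives calibration error $O_p(N^{-(1-\eta)(1/2+\eta)})=o_p(N^{-1/2})$. A randomized control arm of size $O(N^{1-\eta})$ thus suffices to give $N$ biased ECs the first-order precision of $N$ exchangeable ones.
\end{Rem}

\section{Conclusions}

\paragraph{Related work.}
Efficiency theory for external data has relied on shared conditional means \citep{Li2023}, other shared conditional functionals \citep{Xu2026}, restrictions on outcome mean functions \citep{LiH2024}, or known and parametric density ratios \citep{LiS2025,Shan2026}. Our function $\psi_f$ is an augmentation of the same type as in that literature. Describing a shift by its quantile--quantile map goes back to \citet{Doksum1974} and underlies the changes-in-changes model of \citet{Athey2006}. Minimax rates for smooth transport maps \citep{Hutter2021,Manole2024} are taken over classes that contain smooth densities, and are at best parametric.

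It is classical that singularities of a density speed up the estimation of a location \citep{Chernoff1956,Ibragimov1981}. \citet{Kao2024} and \citet{Compton2025} obtain such rates adaptively for a center of symmetry, the latter by retaining the values that survive tests at many scales, as we do. Alignment by landmarks \citep{Kneip1992}, by local linearization \citep{Lucas1981}, and by cross-correlation of rough paths \citep{Hoffmann2013} are established ideas. Our roughness condition resembles the self-similarity condition of \citet{Gine2010}, although we use it for efficiency and not for coverage. The bilinear statistics and random-sign mixtures follow the methods of \citet{Bickel1988} and \citet{Ingster2003}.

\paragraph{Position of this work in the literature.}
To our knowledge, these are the first results in which smoothness of an otherwise unknown concept shift yields a uniformly valid first-order gain. The efficiency bound and the threshold also appear to be new.

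The results have limits. Assumption~\ref{as:smooth} requires the irregular features of the outcome distribution to be carried along by the shift. It excludes, for example, heaping produced by only one of two instruments, and it does not contain the exponential tilt model. The analyst must supply valid bounds $s$ and $L$. The procedure is designed for asymptotic analysis: its thresholds are conservative, and we make no claim about its computational cost or small-sample performance. Continuous covariates and the boundary case $s=s^*(\alpha)$ are not treated.

\appendix

\section{Proof of Theorem~\ref{th:cal}}\label{app:cal}

Throughout, $m$ is large. In Steps 1--4, constants depend only on $(s,L,\eta)$. Let $Q$ and $F$ be the law and distribution function of $q$. For a window and a dyadic scale $h$, put
\[
\calE=\|Q[w]\|^2,\qquad \bar\calE=\sum_{g\in\calF}\|Q[g]\|^2\ge\calE .
\]

\paragraph{Step 1: geometry of the candidates.}
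Both $\wh F_q$ and $\wh F_0=\wh F_p\circ G^{-1}$ are empirical distribution functions of $m$ draws from $q$. Let $\calA$ be the event that both satisfy
\[
\|\wh F-F\|_\infty\le\eps\log m,\qquad \sup_{|z-z'|\le2\ell}|(\wh F-F)(z)-(\wh F-F)(z')|\le\delta/2 .
\]
We have $(\ell\log m/m)^{1/2}+\log m/m=o(\delta)$. Bernstein's inequality on a grid of mesh $1/m$, together with monotonicity, thus gives $\pr(\calA^c)=O(m^{-3})$. Condition on the first samples and assume $\calA$.

Fix $J$, and let $c^*\in\delta\mathbb Z$ be nearest to $\wh F_q(z_J)-\wh F_0(z_J)$. Then $|c^*|\le3\eps\log m$, and $|\wh F_q-\wh F_0-c^*|\le2\delta$ on $J$. Replacing $G$ by its approximant in $\calG_m$ changes $\wh F_0$ by at most $\delta/2+L^2/m\le\delta$. Hence $c^*$ is a candidate.

Let $c$ be any candidate, with map $H$. Put $S=G\circ H^{-1}$ and $d=|c-c^*|+\delta$, so that $\delta\le d\le C\eps\log m$. Note that $\wh F_p\circ H^{-1}=\wh F_0\circ S$. By \eqref{eq:feas} and the first bound in $\calA$, we have $|S(z)-z|\le C\eps\log m=o(\ell)$ on $J$. The second bound then gives
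\begin{equation}\label{eq:offset}
|F(z)-F\{S(z)\}-(c-c^*)|\le6\delta\qquad(z\in J).
\end{equation}
Since $q\ge1/L$ and $G'\ge1/L$, it follows that
\begin{equation}\label{eq:acc}
\sup_J|H^{-1}-G^{-1}|\le Cd .
\end{equation}

Let $v=H\circ G^{-1}-\id$, so that $\|v\|_{C^s}\le C$ and $v\{S(z)\}=z-S(z)$. The interval $S(J)$ contains the $\ell/2$-neighborhood of the core, and $|v|\le Cd$ on $S(J)$ by \eqref{eq:offset}. If $|c-c^*|\ge\eps/(2r)$, then \eqref{eq:offset} also shows that
\begin{equation}\label{eq:sign}
v\text{ has constant sign on }S(J),\text{ and }|v|\ge d/(2L)\text{ there}.
\end{equation}
We have $d^{1/s}=o(\ell)$ because $s\le3$ and $\eta\le1/100$. The Taylor polynomial of $v$ at a point of the core is therefore $O(d)$ on an interval of length $d^{1/s}$. By equivalence of norms on polynomials, $|v^{(k)}|\le Cd^{1-k/s}$ on the core for $1\le k<s$.

\paragraph{Step 2: the mean of the statistic.}
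Fix a tested scale $h$. Put $a=d/h\le1/r$ and $a_i=v(hi)/h=O(a)$. Since $h\le d^{1/s}/r$, the derivative bounds give, for $u\in[-1,A+1]$,
\[
v\{h(i+u)\}/h=a_i+b_i(u)+O(h^{s-1}),
\]
where $b_i$ is a polynomial of degree at most two with coefficients $O(a/r)$. Let $Q_H$ be the law of $H(Y_0)$, which is the image of $Q$ under $\id+v$. Then
\[
Q_H[W]_i=h^{1/2}\int_{-1}^{A+1}W\big[u+v\{h(i+u)\}/h\big]\,q\{h(i+u)\}\,du .
\]
Values of $u$ outside this range do not contribute, because $\id+v$ is increasing and moves points of $S(J)$ by less than $h$.

Expand $W$ to order $K-1$. The remainder is $O(a^K)$, and $a^K\le1/m\le h^{s-1}$. Hence
\[
W\big[u+v\{h(i+u)\}/h\big]-W(u)=a_iw(u)+\sum_{g\in\calF}\gamma_{ig}g(u)+O(h^{s-1}),\qquad\gamma_{ig}=O(a/r).
\]
There are at most $1/h$ indices $i$, so
\begin{equation}\label{eq:lin}
\big\|Q_H[W]-Q[W]-(a_iQ[w]_i)_i\big\|\le C\{(a/r)\bar\calE^{1/2}+h^{s-1}\}.
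\end{equation}
The conditional mean $\Theta=\langle Q_H[W]-Q[W],Q[w]\rangle$ of $\wh\Theta$ therefore satisfies
\begin{equation}\label{eq:mean}
\Big|\Theta-\sum_ia_iQ[w]_i^2\Big|\le C\{(a/r)(\bar\calE\calE)^{1/2}+h^{s-1}\calE^{1/2}\}.
\end{equation}

\paragraph{Step 3: noise and validity.}
The laws $Q$ and $Q_H$ have bounded densities, and the translates of each test function have bounded overlap. Each empirical coefficient vector thus has a covariance matrix of operator norm at most $C/m$. For independent vectors $V_1,V_2$ with covariances $\Sigma_1,\Sigma_2$,
\[
\var\langle V_1,V_2\rangle=(\E V_1)^{\rm T}\Sigma_2\E V_1+(\E V_2)^{\rm T}\Sigma_1\E V_2+\operatorname{tr}(\Sigma_1\Sigma_2).
\]
Here the trace is at most $C\nu^2$. Let $\wh\calE$ be the sum appearing in $U$, which has mean $\bar\calE$. Using \eqref{eq:lin} and $\eps^2\le\nu$,
\[
\operatorname{sd}(\wh\calE)\le C\{(\bar\calE\nu)^{1/2}+\nu\},\qquad
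\operatorname{sd}(\wh\Theta)\le C\{\eps\bar\calE^{1/2}+h^{s-1}\nu^{1/2}+\nu\}.
\]
There are $O(r^{14}\log^2m)$ triples of window, offset and scale. By Chebyshev's inequality, with probability $1-O(1/r)$ all these statistics lie within $r^8$ standard deviations of their means. On this event $|\wh\calE-\bar\calE|\le\bar\calE/2+Cr^{16}\nu$, and consequently
\begin{equation}\label{eq:noise}
\bar\calE+r^{17}\nu/2\le U\le3\bar\calE+2r^{17}\nu,\qquad|\wh\Theta-\Theta|\le Ct_h/r .
\end{equation}
For $c=c^*$ we have $a=\delta/h$, so \eqref{eq:mean} and \eqref{eq:noise} give $|\wh\Theta|\le Ct_h/r<t_h$ at every tested scale. Thus $c^*$ survives. In a certified window, the selected offset is then within $\eps/r$ of $c^*$, and \eqref{eq:acc} proves the first assertion.

\paragraph{Step 4: a sufficient condition for certification.}
Suppose that some tested scale satisfies
\begin{equation}\label{eq:inf}
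\bar\calE\le r\calE,\qquad\calE\ge r^{24}\{h^2+mh^{2s}+(h/m)^{1/2}\}.
\end{equation}
Since $\nu=(\eps/h)(h/m)^{1/2}$ and $\eps\le h$, \eqref{eq:noise} gives $U\le5r\calE$. Substituting in each term of \eqref{eq:test} yields $t_h\le Cr^{-2}(\eps/h)\calE$. If $|c-c^*|\ge\eps/(2r)$, then \eqref{eq:sign}, \eqref{eq:mean} and \eqref{eq:noise} give
\[
|\wh\Theta|\ge\frac dh\calE\Big(\frac1{2L}-Cr^{-1/2}\Big)-\frac{Ct_h}r\ge\frac{\eps\calE}{Crh}>t_h .
\]
All surviving offsets are therefore within $\eps/(2r)$ of $c^*$, and $J$ is certified.

\paragraph{Step 5: rough intervals and jumps.}
Constants may now depend on $(\alpha,L_0)$ in case (i) and on $q$ in case (ii). Put $\lambda=\ell$ in case (i), and put $\lambda=1$ and $\alpha=1/2$ in case (ii). Since $s>s^*(\alpha)$, we can fix $\gamma$ with
\[
\frac1{2(s-\alpha)}<\gamma<\frac12,\qquad\gamma(4\alpha-1)<1 .
\]
Let $h_0\asymp m^{-\gamma}$ be dyadic; note that $h_0=o(\ell)$. The members of $\calF$ integrate to zero, so each coefficient is at most $Ch^{1/2}$ times the oscillation of $q$ on its support. In case (ii), only $O(1)$ supports contain the jump. In both cases, therefore,
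\begin{equation}\label{eq:up}
\bar\calE(h)\le C\lambda h^{2\alpha}\log^2(1/h)\qquad(h\le h_0).
\end{equation}

Extend $q$ by zero, and let $\Pi q$ be its projection on the scaling space at scale $h_0$. The projection kernel is local and reproduces constants, so $|(\Pi q)'(z)|\le Ch_0^{-1}\osc_{[z-Ah_0,z+Ah_0]}q$. With $J_0=[z_J-3\ell/4,z_J+3\ell/4]$, we claim that
\begin{equation}\label{eq:low}
\int_{J_0}(q-\Pi q)^2\ge\lambda h_0^{2\alpha}(\log m)^{-C}.
\end{equation}
In case (ii), $\Pi q$ is $C/h_0$-Lipschitz. It thus differs from $q$ by at least a quarter of the jump on an interval of length $h_0/C$ adjacent to $z^*$, which proves \eqref{eq:low}.

In case (i), let $I\subset J_0$ be an interval of length $h_1=h_0(\log m)^{-3/(1-\alpha)}$. Then $\osc_I\Pi q\le Ch_1^\alpha/\log^2m$, whereas $\osc_Iq\ge h_1^\alpha/(C\log m)$. So $|q-\Pi q|\ge h_1^\alpha/(C\log m)$ at some point of $I$. By the upper oscillation bounds, half of this lower bound persists on a subinterval of length $h_1(\log m)^{-3/\alpha}$. Summing over disjoint intervals $I$ proves \eqref{eq:low}.

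Every wavelet of scale at most $h_0$ whose support meets $J_0$ is supported in the core. By orthonormality, the left side of \eqref{eq:low} is at most $\sum_{h\le h_0}\calE(h)$. By \eqref{eq:up}, scales below $h_0(\log m)^{-C_1}$ contribute at most half of the right side when $C_1$ is large. Hence some dyadic $h\in[h_0(\log m)^{-C_1},h_0]$ has $\calE(h)\ge\lambda h_0^{2\alpha}(\log m)^{-C_2}$.

At this scale, $\bar\calE/\calE$ is at most a power of $\log m$. Up to such powers, the ratios of $\calE$ to $h^2$, $mh^{2s}$ and $(h/m)^{1/2}$ are at least $\ell$ times
\[
m^{2\gamma(1-\alpha)},\qquad m^{2\gamma(s-\alpha)-1},\qquad m^{\{1-\gamma(4\alpha-1)\}/2},
\]
respectively. All three exponents are positive, and $1/(2s)<\gamma<1/2$. For $\eta$ below a constant $\eta_0(\alpha,s)$, the scale $h$ is therefore tested and satisfies \eqref{eq:inf}. \qed

\section{Proofs of Proposition~\ref{pro:var} and Theorem~\ref{th:valid}}

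\paragraph{Proposition~\ref{pro:var}.}
Given $X=x$ and $T=0$, the variable $Y^\circ$ has density $p_x$ and is independent of $R$. Hence $D=\psi_f-\wt\psi$ has mean zero. With $\omega_x=p(x)\{1-\rho(x)\}/\{\kappa(1-\pi)\}$, the same fact gives
\[
\E(D^2)=\sum_x\omega_x\var_x\{f_x(Y_0)\},\qquad\E(\wt\psi D)=-\sum_x\omega_x\cov_x\{Y_0,f_x(Y_0)\}.
\]
Expanding $\E\{(\wt\psi+D)^2\}$ completes the proof. \qed

\paragraph{Theorem~\ref{th:valid}.}
All bounds are uniform over $\calM$. With probability $1-O(N^{-2})$, the pilot has enough observations and $\calA$ holds in every stratum. On this event, \eqref{eq:acc} gives $|y_J-G_x^{-1}(z_J)|\le C\eps\log m=o(\ell)$. The landmarks are then ordered, and every cell has probability at least $\ell/C$.

The step function $\wh f_x$ is nondecreasing, and its jumps sum to at most one. With the pilot held fixed,
\[
\xi:=\max_x\E_x\big|\wh f_x(Y_0)-\wh f_x^E\{G_x(Y_0)\}\big|\le L^2\max_{x,J}|y_J-G_x^{-1}(z_J)| .
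\]
We always have $\xi\le1$. By Theorem~\ref{th:cal} and the preceding paragraph,
\begin{equation}\label{eq:bias}
N\E(\xi^2)\le CN\{m^{-1-2\eta}+m^{-\eta}m^{-1}\log^2m+N^{-2}\}\to0 .
\end{equation}

Given the pilot, $\wh\tau$ is a bounded rational function of finitely many averages of bounded i.i.d.\ variables. Its second derivatives are bounded as long as every source--arm--stratum frequency exceeds half its expectation, and this fails with exponentially small probability. At the expected values of the averages, the function equals $\tau+O(\xi)$. Its influence function differs from $\psi_{\wh f}$ by $O(\xi^{1/2})$ in $L^2$. Taylor's theorem, fourth-moment bounds and \eqref{eq:bias} therefore give
\[
\sqrt N(\wh\tau-\tau)=N_1^{-1/2}\sum_{i\text{ non-pilot}}\psi_{\wh f,i}+o_{L^2}(1),
\]
where $N_1\sim N$ is the non-pilot sample size.

Conditionally on the pilot, the summands are i.i.d., bounded and centered, with variance $\wt B-\calV(\wh f)\ge B^*\ge1/C$. The difference between $\wh\sigma^2$ and this variance tends to zero in probability, by Chebyshev's inequality and \eqref{eq:bias}. The conditional Berry--Esseen theorem now gives the first assertion. We also obtain
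\begin{equation}\label{eq:risk}
N\E(\wh\tau-\tau)^2=\wt B-\E\calV(\wh f)+o(1).
\end{equation}
On $\calA$, integration by parts shows that the values of $\wh f_x$ are within $C\eps\log m/\ell=o(1)$ of the population cell means. Hence
\begin{equation}\label{eq:cell}
\var_x\{Y_0-\wh f_x(Y_0)\}\le\min_g\E_x\{Y_0-g(Y_0)\}^2+o(1),
\end{equation}
where $g$ ranges over functions that are constant on each cell. Taking $g$ constant gives $\calV(\wh f)\ge-o(1)$, and \eqref{eq:risk} proves the second assertion. \qed

\section{Proof of Theorem~\ref{th:bound}}\label{app:bound}

\paragraph{Lower bound.}
We use three kinds of perturbation.
\begin{enumerate}[label=(\alph*)]
\item Perturb $p(x)$ and the conditional law of $Y_1$ along bounded scores.
\item Replace $q_x$ by $q_x(1+tg_x)$, where $g_x$ is Lipschitz and $\int g_xq_x=0$, keeping $G_x$ fixed. The score is $(1-T)g_X\{G_X(Y^\circ)\}$.
\item Replace $G_x$ by $G_x+t\,v_x\circ G_x$, where $v_x$ is $C^\infty$ with compact support in the interiors of the gaps, keeping $q_x$ fixed. The score is $R(1-T)\{(v_xq_X)'/q_X\}\{G_X(Y)\}$ in stratum $X=x$.
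\end{enumerate}
These can be applied simultaneously, and they stay in $\calM$ for small $t$ because $L'<L$. The density $q_x$ is Lipschitz near the support of $v_x$. The likelihood ratios are therefore $1+O(t)$ uniformly and differentiable at $t=0$ almost everywhere. By dominated convergence the paths are differentiable in quadratic mean, and their scores form a linear space $\mathcal T$.

On a gap $I$, the functions $(vq_x)'/q_x$ are dense among the centered functions in $L^2(I,q_x)$. Indeed, suppose $\int u\,(vq_x)'=0$ for all smooth compactly supported $v$. By mollification, this extends to $v=v_0/q_x$ with $v_0$ smooth and compactly supported. Then $\int uv_0'=0$ for all such $v_0$, so $u$ is constant on $I$.

Apart from terms of type (a), $\psi_{f^*}$ equals
\[
-\frac{(1-T)\rho(X)\{f_X^*(Y^\circ)-\mu_0(X)\}+R(1-T)\{Y-f_X^*(Y)\}}{\kappa(1-\pi)} .
\]
The first summand is in the closure of the scores (b). The second vanishes when $G_X(Y)\in\calK_X$ and is centered on each gap, so it is in the closure of the scores (c). Thus $\psi_{f^*}$ lies in the closure of $\mathcal T$.

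Next, $\wt\psi$ is a gradient of $\tau$, and $\psi_{f^*}-\wt\psi$ is orthogonal to $\mathcal T$. For (a), this holds because $f_X^*(Y^\circ)-\mu_0(X)$ is centered given $(X,R,T=0)$. For (b), it holds because $R-\rho(X)$ is centered given $(X,Y^\circ,T=0)$. For (c), it holds because $f^*_x\circ G_x^{-1}$ is constant on each gap. Hence $\psi_{f^*}$ is the efficient influence function relative to $\mathcal T$.

For a linear tangent set, the local asymptotic minimax risk is at least the variance of the efficient influence function \citep[Theorem~25.21]{vdV1998}. This variance is $B$ by Proposition~\ref{pro:var}. Any finite collection of our paths at $t=N^{-1/2}$ lies in $\calM_N(P,M)$ for large $M$, and the lower bound follows.

\paragraph{Upper bound.}
By Theorem~\ref{th:cal}, with $P$-probability tending to one, every point of $\calK_x$ is within $O(\ell)$ of a certified center. Move each endpoint of a gap that belongs to $\calK_x$ to the nearest certified center. Define $g$ to be the value of $f_x^*$ for that gap on all trial cells matching the modified gap. On the remaining cells, which have length $O(\ell)$, let $g$ be the midpoint. Then $g$ is constant on cells and $\E_x\{g(Y_0)-f_x^*(Y_0)\}^2=O(\ell)$. By \eqref{eq:cell},
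\[
\calV(\wh f)\ge\calV(f^*)-o(1)\quad\text{with $P$-probability tending to one.}
\]
Under $P'\in\calM_N(P,M)$, the law of the pilot is within total variation distance $O(M/\sqrt{\log N})$ of its law under $P$. Moreover, $\wt B$ and $\calV(f)$ change by $o(1)$, uniformly in $f$. The uniform expansion \eqref{eq:risk} completes the proof. \qed

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

\paragraph{Step 1: a family of rough densities.}
Take $\zeta\in C^\infty$ supported in $[1/4,3/4]$, with $\|\zeta\|_\infty=1$ and $\int\zeta=\int z\zeta(z)\,dz=0$. For a large integer $b$, scales $h_j=b^{-j}$ and signs $\omega_{ji}=\pm1$, put
\begin{equation}\label{eq:series}
q=1+\sum_{j\ge1}u_j,\qquad u_j(z)=h_j^\alpha\sum_{i=0}^{b^j-1}\omega_{ji}\zeta(z/h_j-i).
\end{equation}
For large $b$, this is a density with mean $1/2$ and values in $[3/4,5/4]$, and its $C^\alpha$ norm is bounded uniformly in the signs. On a cell $[ih_j,(i+1)h_j]$, the oscillation of $u_j$ is at least $h_j^\alpha$. The oscillation of all other levels together is at most $C(b^{\alpha-1}+b^{-\alpha})h_j^\alpha\le h_j^\alpha/2$. Every interval $I$ contains a cell of length at least $|I|/(2b)$. So $q$ is $\alpha$-rough, with a constant that does not depend on the signs. Take $L$ larger than twice this constant and larger than $2|\calX|$.

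\paragraph{Step 2: the upper bounds and the case $s>s^*(\alpha)$.}
Since $\wt B-B^*\ge1/C$, Theorem~\ref{th:valid} gives $\limsup\Lambda_N\le1$ for every $s$. If $s>s^*(\alpha)$ and $\eta$ is small, Theorem~\ref{th:cal} certifies all windows with probability tending to one, uniformly on $\calM_\alpha$. All cells then have length $O(\ell)$, and \eqref{eq:risk} gives $N\E(\wh\tau-\tau)^2=B^*+o(1)$ uniformly. Hence $\limsup\Lambda_N\le0$.

Conversely, take a law with $G_x=\id$ and $q_x$ as in \eqref{eq:series}. Small perturbations of types (a) and (b) from Appendix~\ref{app:bound} stay in $\calM_\alpha$, and their efficient influence function is $\psi_{\id}$. The local asymptotic minimax theorem gives $\liminf\Lambda_N\ge0$.

It remains to prove that $\liminf\Lambda_N\ge1$ when $s<s^*(\alpha)$.

\paragraph{Step 3: a smooth map that imitates a tilt.}
Fix $M$; constants below may depend on it. We split $q=\bar q+u$ in one of two ways.
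\begin{itemize}[leftmargin=*]
\item If $s<1+\alpha$, fix all signs and put $\bar q=q$ and $u=0$.
\item If $1+\alpha\le s<3\alpha-1/2$, choose $\gamma$ with $1/(4\alpha-1)<\gamma<1/\{2(s-\alpha)\}$, and choose $j_0$ with $h_*:=h_{j_0}\asymp N^{-\gamma}$. Put $u=\sum_{j\ge j_0}u_j$. Fix the signs in $\bar q$, and let the signs in $u$ be independent and uniform.
\end{itemize}
Let $\bar F$ be the distribution function of $\bar q$, and let $\Gamma(y)=\int_0^y(z-1/2)\bar q(z)\,dz$, so that $\Gamma(1)=0$. For $|t|\le CN^{-1/2}$, define $G_t=\bar F^{-1}\circ(\bar F+t\Gamma)$. This is an increasing bijection of $[0,1]$, and
\begin{equation}\label{eq:map}
\bar q\{G_t(y)\}G_t'(y)=\bar q(y)\{1+t(y-1/2)\},\qquad G_t(y)-y=t\,\Gamma(y)\int_0^1\frac{d\lambda}{\bar q\{G_{\lambda t}(y)\}} .
\end{equation}
In particular, $\|G_t-\id\|_\infty\le C|t|$. We claim that $\|G_t-\id\|_{C^s}\to0$ uniformly in $t$.

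In the first case, the first identity in \eqref{eq:map} shows that $G_t'-1$ is bounded in $C^\alpha$ and has supremum norm $O(|t|^\alpha)$. Since $s-1<\alpha$, the claim follows by interpolation.

In the second case, $\|\bar q^{(k)}\|_\infty\le Ch_*^{\alpha-k}$ for $k=1,2,3$. Differentiating the first identity gives $G_t'=O(1)$, $G_t''=O(h_*^{\alpha-1})$ and $G_t'''=O(h_*^{\alpha-2})$. Differentiating the second identity then gives
\begin{equation}\label{eq:der}
\|(G_t-\id)^{(k)}\|_\infty\le C|t|h_*^{\alpha-k}\qquad(k=1,2,3).
\end{equation}
By interpolation, $\|G_t-\id\|_{C^s}\le CN^{-1/2+\gamma(s-\alpha)}\to0$. In both cases, $G_t\in\calG$ for large $N$.

For $|\theta|\le M/\sqrt N$, put $t=-\theta/\{\kappa(1-\pi)\}$ and define $P_{\theta,\omega}\in\calM_\alpha$ as follows. The covariate is uniform and independent of everything else. The treated outcome has density $1+\theta(y-1/2)/(\kappa\pi)$, the EC density is $q$, and the map is $G_t$. By \eqref{eq:map}, the trial control density is
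\begin{equation}\label{eq:ctrl}
\bar q(y)\{1+t(y-1/2)\}+u\{G_t(y)\}G_t'(y).
\end{equation}
Define a reference law $P^\circ_{\theta,\omega}$ by replacing the last term of \eqref{eq:ctrl} with $u(y)$. It need not belong to $\calM$.

\paragraph{Step 4: the displacement of $u$ is undetectable.}
We show that, uniformly in $\theta$,
\begin{equation}\label{eq:tv}
\operatorname{TV}\big\{\E_\omega P_{\theta,\omega}^{\otimes N},\ \E_\omega(P^\circ_{\theta,\omega})^{\otimes N}\big\}\to0 .
\end{equation}
Only the second case needs proof. Replace the trial control and EC outcomes by Poisson processes on two copies of $[0,1]$, with intensities $2N$ times their densities. Except with probability $o(1)$, each process has at least $N$ points. The original data can then be generated by subsampling, in the same way under both hypotheses. It thus suffices to compare the Poisson mixtures.

In the trial control density, replace $u_j$ by $u_j(G_t)G_t'$ one level at a time. For fixed $N$, these intermediate densities converge uniformly to \eqref{eq:ctrl}. The total distance is therefore at most the sum of the distances for single levels.

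Fix a level $j\ge j_0$, write $h=h_j$, and condition on all signs at other levels. Let $\lambda$ be the intensity, on both copies, with level $j$ removed; then $N\le\lambda\le CN$. The two intensities to be compared are
\[
\lambda\Big(1+\sum_i\omega_{ji}\phi_i\Big)\quad\text{and}\quad\lambda\Big(1+\sum_i\omega_{ji}\wt\phi_i\Big).
\]
Here $\lambda\phi_i=2Nh^\alpha\zeta(\cdot/h-i)$ on both copies. The function $\wt\phi_i$ equals $\phi_i$ on the EC copy, and $\lambda\wt\phi_i=2Nh^\alpha\zeta(G_t/h-i)G_t'$ on the trial copy. Both functions are $O(h^\alpha)$ and have $\lambda$-integral zero. In $L^2(\lambda)$,
\[
\|\phi_i\|^2,\ \|\wt\phi_i\|^2\le\varsigma:=CNh^{1+2\alpha}.
\]
We have $\varsigma\to0$ uniformly in $j\ge j_0$, since $\gamma(1+2\alpha)>\gamma(4\alpha-1)>1$.

For such a function $\phi$, the likelihood ratio of intensity $\lambda(1+\phi)$ to intensity $\lambda$ is the product $Z_\phi=\prod(1+\phi)$ over the points of the process. It satisfies $\E_\lambda(Z_\phi Z_{\phi'})=\exp\langle\phi,\phi'\rangle$. Put $Z_i=(Z_{\phi_i}+Z_{-\phi_i})/2$, and define $\wt Z_i$ likewise. Choose $C_0$ with $\|G_t-\id\|_\infty\le C_0N^{-1/2}/4$.

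Suppose first that $h\le C_0N^{-1/2}$. The $\phi_i$ have disjoint supports, and so do the $\wt\phi_i$. Also $\E_\lambda(Z_i^2)=\cosh\|\phi_i\|^2$, and similarly for $\wt Z_i$. The $\chi^2$ divergence of either mixture from the process with intensity $\lambda$ is therefore at most $\exp(\varsigma^2/h)-1$, where $\varsigma^2/h\le CNh^{4\alpha-1}=o(1)$.

Suppose next that $h>C_0N^{-1/2}$. Then $\phi_i$ and $\wt\phi_i$ are both supported in the two copies of cell $i$, so both mixtures are products over the same cells. By \eqref{eq:der} and $h\le h_*$, we have $\|\phi_i-\wt\phi_i\|^2\le C\varsigma/(Nh^2)$. Expanding the exponential gives
\[
\E_\lambda(Z_i-\wt Z_i)^2=\sum_{k=2,4,\dots}\frac{\|\phi_i^{\otimes k}-\wt\phi_i^{\otimes k}\|^2}{k!}
\le\|\phi_i-\wt\phi_i\|^2\sum_{k\ge2}\frac{k^2\varsigma^{k-1}}{k!}\le\frac{C\varsigma^2}{Nh^2}.
\]
By the inequality of arithmetic and geometric means, $Z_i\ge\prod(1-\phi_i^2)^{1/2}$. For a small constant $c_0$, this is at least $1/2$ if the cell contains at most $c_0h^{-2\alpha}$ points. Under both mixtures, the cell count is Poisson with mean $O(Nh)=o(h^{-2\alpha})$. It thus exceeds that number with probability at most $\exp(-c_0h^{-2\alpha})$. Hence
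\[
\E_\lambda\big(Z_i^{1/2}-\wt Z_i^{1/2}\big)^2\le2\E_\lambda(Z_i-\wt Z_i)^2+2\exp(-c_0h^{-2\alpha}).
\]
Summing over the $1/h$ cells bounds the squared Hellinger distance by $CNh^{4\alpha-1}$.

For both ranges of $h$, the total variation distance at level $j$ is at most $C(Nh_j^{4\alpha-1})^{1/2}$. By convexity, this persists after averaging over the other signs. The sum over $j\ge j_0$ is $O(N^{\{1-\gamma(4\alpha-1)\}/2})=o(1)$, which proves \eqref{eq:tv}.

\paragraph{Step 5: the risk bound.}
Let
\[
B_0=\frac1{12\kappa\pi}+\frac1{\kappa(1-\pi)}\int_0^1(y-1/2)^2\bar q(y)\,dy .
\]
Since $\int zu(z)\,dz=0$ and $\|u\|_\infty\to0$,
\[
\int y\,u\{G_t(y)\}G_t'(y)\,dy=\int\{G_t^{-1}(z)-z\}u(z)\,dz=o(N^{-1/2}).
\]
Uniformly in $(\theta,\omega)$, we therefore have $\tau(P_{\theta,\omega})=B_0\theta+o(N^{-1/2})$ and $\wt B(P_{\theta,\omega})=B_0+o(1)$. For fixed $\omega$, the reference densities are linear in $\theta$, with Fisher information $B_0+o(1)$ per observation.

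Give $\theta$ the cosine-squared prior on $[-M,M]/\sqrt N$, whose Fisher information is at most $10N/M^2$. The van Trees inequality \citep{Gill1995} bounds the Bayes risk for $\theta$ below by the reciprocal of the sum of the average sample information and the prior information. In the reference experiment, for each $\omega$ and hence after averaging over $\omega$, every estimator thus satisfies
\[
N\E(\check\tau-B_0\theta)^2\ge\frac{B_0^2}{B_0+10/M^2+o(1)}\ge B_0-\frac{10}{M^2}-o(1).
\]
For large $N$, clipping $\check\tau$ to $[-2MB_0,2MB_0]/\sqrt N$ does not increase its risk under any $P_{\theta,\omega}$. After clipping, the loss $N(\check\tau-B_0\theta)^2$ is bounded and does not involve $\omega$. By \eqref{eq:tv}, the same Bayes bound then holds for the laws $P_{\theta,\omega}$. Consequently,
\[
\inf_{\check\tau}\sup_{P\in\calM_\alpha}\big[N\E_P\{\check\tau-\tau(P)\}^2-\wt B(P)\big]\ge-\frac{10}{M^2}-o(1).
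\]
The difference $\wt B-B^*$ is bounded below by a positive constant that does not depend on $M$. Letting $N\to\infty$ and then $M\to\infty$ gives $\liminf\Lambda_N\ge1$. \qed

\end{document}
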